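# Result Diversification with Modular Quality by a Constant Number of Swaps per Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sum result diversification selects $k$ items so as to maximize their quality plus the sum of their pairwise distances in a metric. For modular quality, Borodin *et al.* conjectured that the approximation ratio $1/2$ can be restored by a constant number of swaps whenever a weight or a distance changes. We prove this conjecture. Under a cardinality constraint, two swaps suffice, and they can be found in deterministic polynomial time.

We then treat arbitrary matroid constraints, still with modular quality. With $O(\epsilon^{-2}\log(1/\epsilon))$ swaps per change in the worst case, and in polynomial time for fixed $\epsilon$, we maintain the ratio $1/2-\epsilon$ for general metrics and $1-\epsilon$ for metrics of negative type. The exact ratio $1/2$ can be maintained in polynomial time with an amortized constant number of swaps.

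Finally, we determine what the swap budget costs when running time is unrestricted. With $C\le k$ swaps per change, the best deterministic ratio is $3/4+C^2/(4k^2)$, up to an error that vanishes as $C$ grows. Against an oblivious adversary, randomization achieves $1-\epsilon$ in expectation with $\mathrm{poly}(1/\epsilon)$ swaps per change.

## 1 Introduction

A list of search results should be relevant and should not repeat itself. A standard model of this requirement is

$$\arg\max_{X\in\mathcal F}\ f(X)+\lambda\cdot div(X),\qquad div(X)=\sum_{\{u,v\}\subseteq X}d(u,v),\tag{1}$$

where $f$ measures quality, $d$ is a metric on a ground set $V$, and $\mathcal F$ is the family of feasible subsets.

The static problem is well understood. For $f=0$ and a cardinality constraint, Ravi *et al.* [16] gave a constant-factor greedy algorithm, and Hassin *et al.* [13] obtained the ratio $1/2$. Gollapudi and Sharma [11] reduced modular quality, $f(X)=\sum_{v\in X}w(v)$, to the case $f=0$. Under a matroid constraint, local optima have ratio $1/2$ [1], even for monotone submodular $f$ [3]. No better constant is possible in polynomial time under the planted clique assumption [3]. For $f=0$, the ratio $1-\epsilon$ is attainable in polynomial time for distances of negative type [5], and in quasi-polynomial time for general metrics under a cardinality constraint [2].

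Much less is known when the data change. A solution that has been shown to users should be revised by only a few swaps. For modular quality and a cardinality constraint, Borodin *et al.* [3] showed that one swap maintains the ratio $1/3$ if the magnitude of weight changes is restricted. They conjectured [3, Section 6] that a constant number of swaps maintains the ratio $1/2$, if the swaps are chosen by a non-oblivious rule, i.e., one that does not simply follow the objective.

Qian, Liu and Zhou [15] returned to this question for submodular quality and matroid constraints. They proved that the evolutionary algorithm GSEMO regains the ratio $1/2-\epsilon/(4|V|)$ in expected polynomial time after a change. Their result does not limit the number of swaps, so the whole solution may be replaced. They also asked for better dynamic algorithms under limited changes.

Two other lines of work are related. Dynamic coresets for diversity in doubling metrics [14] control the update time, but not the change in the solution. Consistent submodular maximization [6, 7, 8] controls this change, but does not cover the supermodular term $div$.

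We study modular quality and allow each change to alter the weight and all the distances of one item, by arbitrary amounts. This includes the perturbations considered in [3]. Let $k$ be the size of a solution. Our results are as follows.

- For a cardinality constraint, two swaps per change maintain a ratio strictly above $1/2$ in polynomial time (**Theorem 1**). This proves the conjecture. With quotas on groups, two swaps per group suffice.
- For any matroid, $O(\epsilon^{-2}\log(1/\epsilon))$ swaps per change maintain the ratio $1/2-\epsilon$, and $1-\epsilon$ for metrics of negative type, in polynomial time for fixed $\epsilon$ (**Theorem 2(a), (b)**). These match the static ratios up to $\epsilon$.
- For any matroid, the exact ratio $1/2$ can be maintained in polynomial time with an absolute constant number of swaps per change, amortized (**Theorem 3**). The constant is very large.
- With unrestricted running time and $C\le k$ swaps per change, the optimal deterministic ratio is $3/4+C^2/(4k^2)$, up to $\epsilon$, once $C\ge \mathrm{poly}(1/\epsilon)$ (**Theorems 2(c) and 4**). Randomization removes this barrier against an oblivious adversary (**Theorem 2(d)**).
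- Making the $C$ best swaps after each change guarantees no constant ratio under partition matroids, for any constant $C$ (**Proposition 1**).

Several ingredients come from earlier work. The matching bound behind Theorem 1 is due to [13], and our contribution there is to use the stability of the set of matched items. Separating a ball from a few distant items is an idea used in [2]. Gradual movement between solutions appears in [17], and randomly timed transitions appear in [7].

Section 2 defines the problem. Sections 3, 4 and 5 treat cardinality constraints, matroid constraints and the exact ratio for matroids. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Result Diversification under Dynamic Environments

Fix $\lambda\ge0$ and a matroid on $V$ of rank $k\ge2$, given by an independence oracle. Metrics may assign distance zero to distinct items. Two bases $A,B$ are *within $r$* of each other if $|A\setminus B|\le r$. In that case, at most $r$ feasible swaps turn one into the other.

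**Definition 1 (Dynamic Result Diversification).** At each time $t=0,1,\dots$ we are given weights $w_t\ge0$ and a metric $d_t$. Step $t\ge1$ *touches* one item $v_t$: only the weight of $v_t$ and the distances from $v_t$ may change. The algorithm then outputs a basis $X_t$, making $|X_t\setminus X_{t-1}|$ *swaps*. It *maintains the ratio* $\rho$ if, for every $t$, the value of $X_t$ in Eq. (1) is at least $\rho$ times the current optimum $\mathrm{OPT}_t$.

For deterministic algorithms, the changes may depend on all earlier outputs.

Following [11], replace $d_t(u,v)$, for $u\ne v$, by
$$\lambda d_t(u,v)+\frac{w_t(u)+w_t(v)}{k-1}.$$
This is a metric whose diversity on any basis equals the original objective. Each step still touches one item. The added term is a nonnegative combination of cut metrics, so negative type is preserved. **We therefore assume that the objective is $div_t$.**

We write $x_+=\max\{x,0\}$ and $a(X)=\sum_{v\in X}a(v)$, and put
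$$d(u,B)=\sum_{v\in B}d(u,v),\qquad \langle A,B\rangle_d=\frac12\sum_{u\in A}d(u,B).$$
Thus $div(A)=\langle A,A\rangle_d$. Summing triangle inequalities gives, for every item $u$ and set $B$,

$$(|B|-1)\,d(u,B)\ge div(B).\tag{2}$$

A metric has *negative type* if $\sum_{u,v}x_ux_vd(u,v)\le0$ whenever $\sum_ux_u=0$. For bases $A,B$, this implies

$$2\langle A,B\rangle_d\ge div(A)+div(B).\tag{3}$$

The *length* of a pair is the distance between its items. Throughout,
$$h=\lfloor k/2\rfloor,\qquad \kappa=h(k-h)\Big/\binom k2\ \ge\ \frac12+\frac1{2k}.$$

**Lemma 1 (cf. [13]).** If a set $X$ of $n$ items contains $\lfloor n/2\rfloor$ disjoint pairs of lengths $l_i$, then
$$div(X)\ge\lceil n/2\rceil\sum_il_i+\sum_{i<j}|l_i-l_j|.$$

*Proof.* The distances from any item to the two items of pair $i$ sum to at least $l_i$. So the four distances between pairs $i$ and $j$ sum to at least $2\max\{l_i,l_j\}=l_i+l_j+|l_i-l_j|$. Add the lengths themselves and, for odd $n$, the distances from the unpaired item. $\square$

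**Lemma 2.** Let $A,B$ be bases of a matroid.

1. (Brualdi [4]) There is a bijection $\phi:A\setminus B\to B\setminus A$ such that every $A-u+\phi(u)$ is a basis.
2. (Greene and Magnanti [12]) For every partition $A=A_1\cup\dots\cup A_m$, there is a partition $B=B_1\cup\dots\cup B_m$ with $|B_i|=|A_i|$ such that every $(A\setminus A_i)\cup B_i$ is a basis.

We also use three standard facts about maximum-weight bases. Such a basis meets every upper level set of the weights in a basis of that set. A basis has maximum weight exactly when no swap improves it. After one weight changes, at most one swap, involving that item, restores maximality.

## 3 Dynamic Result Diversification with a Cardinality Constraint

Let $V$ be partitioned into groups $V_g$, and let a basis consist of exactly $k_g$ items of each group. A cardinality constraint is the case of one group.

**Theorem 1.** For the problem in Definition 1 with group quotas, a deterministic polynomial-time algorithm maintains the ratio $\kappa>1/2$ with at most two swaps in each group per step. In particular, two swaps per step suffice for a cardinality constraint.

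If $k$ is odd, add a dummy vertex that forms its own group with quota one, and give its edges length zero. Call a matching *feasible* if it covers exactly $k_g$ vertices of every group.

The algorithm keeps a feasible matching $M_t$ of maximum total length, breaking ties by the largest overlap with $M_{t-1}$. It outputs the covered items other than the dummy. To compute $M_t$, join $|V_g|-k_g$ auxiliary vertices to each $V_g$ by edges of length zero, and find a maximum-weight perfect matching [9] with overlap as the secondary objective.

A step may change every edge of the matching. The next lemma shows that it changes few of the covered items.

**Lemma 3.** In each group, at most two items are covered by $M_t$ and not by $M_{t-1}$.

*Proof.* The components of $M_{t-1}\triangle M_t$ are alternating paths and cycles. Mark an end of a path $+$ if $M_t$ covers it, and $-$ otherwise. Call a family of components *balanced* if it has equally many $+$ ends and $-$ ends in each group. Switching either matching along a balanced family preserves feasibility. The family of all components is balanced.

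Suppose that a nonempty balanced family avoids $v_t$. Its edges have the same lengths at times $t-1$ and $t$. By the optimality of $M_{t-1}$, its $M_{t-1}$-edges are at least as long in total as its $M_t$-edges. Switching $M_t$ along it therefore gives an optimal matching with larger overlap, which is a contradiction.

The complement of a balanced family is balanced, and $v_t$ lies in at most one component. Hence no nonempty proper subfamily is balanced.

Within each group, link the $+$ ends to the $-$ ends by any bijection. The paths and links form closed chains. Each chain is balanced, so there is at most one. Walk around it. If some group has three links, then two of them are crossed in the same direction, say from $+$ to $-$. Cutting these two links splits the chain into two nonempty balanced families, which is impossible. $\square$

**Proof of Theorem 1.** A uniformly random set of $h$ disjoint pairs in an optimal basis has expected total length $h\cdot\mathrm{OPT}_t/\binom k2$. So $M_t$ is at least this long, and Lemma 1 gives $div_t(X_t)\ge\kappa\cdot\mathrm{OPT}_t$. Lemma 3 bounds the swaps. $\square$

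## 4 Dynamic Result Diversification with a Matroid Constraint

The bound in Theorem 1 grows with the number of groups. We now obtain bounds that do not depend on the matroid.

**Theorem 2.** For every $\epsilon\in(0,1/2)$, there is $C(\epsilon)$ such that the following hold for the problem in Definition 1 with any matroid.

- **(a)** A deterministic algorithm maintains the ratio $1/2-\epsilon$ with at most $C(\epsilon)$ swaps per step, in polynomial time for fixed $\epsilon$.
- **(b)** If every $d_t$ has negative type, the same algorithm maintains the ratio $1-\epsilon$.
- **(c)** For every integer $C$ with $C(\epsilon)\le C\le k$, a deterministic algorithm with unrestricted running time maintains the ratio $3/4+C^2/(4k^2)-\epsilon$ with at most $C$ swaps per step.
- **(d)** A randomized algorithm with unrestricted running time makes at most $C(\epsilon)$ swaps per step. For every sequence of changes fixed in advance, it has $\mathbb E[div_t(X_t)]\ge(1-\epsilon)\mathrm{OPT}_t$ at every time.

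One can take $C(\epsilon)=O(\epsilon^{-2}\log(1/\epsilon))$ in (a) and (b), and $C(\epsilon)=O(\epsilon^{-5})$ in (c) and (d).

The difficulty is that a few distant items may carry almost all of the optimum and then vanish. The remaining items must already be well chosen when this happens. We therefore move a *guide* basis according to a truncated metric, and a separate procedure adds the distant items.

We prove the theorem with error $O(\epsilon)$, which suffices after rescaling. All implied constants are absolute. Assume $\epsilon\le1/100$ and $k\ge4\epsilon^{-2}$, and for (c) and (d) assume $k\ge\epsilon^{-5}$. For smaller $k$, recompute an optimum by enumeration. Put
$$s=\lfloor\epsilon k\rfloor,\qquad T=\lfloor\epsilon s\rfloor\ge\epsilon^2k/4 .$$
At time $t$, we write $x\gtrsim y$ for $x\ge y-O(\epsilon)\mathrm{OPT}_t$, and $x\approx y$ if this holds in both directions.

### 4.1 Separating the Distant Items

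A *radius function* for $d$ is a map $z:V\to\mathbb R_{\ge0}$ with
$$|z(u)-z(v)|\le d(u,v)\le z(u)+z(v).$$
It describes the distances from a virtual center.

**Lemma 4.** Let $z$ be a radius function, and let $Z$ be the maximum of $z(B)$ over all bases. If the bases $A,B$ are within $r$, then
$$div(A)\ge div(B)+(k-1)(z(A)-z(B))-2rZ.$$

*Proof.* Put $\gamma(u,v)=z(u)+z(v)-d(u,v)$, so that $0\le\gamma(u,v)\le2z(v)$. We have $div(A)=(k-1)z(A)-\sum_{\{u,v\}\subseteq A}\gamma(u,v)$, and likewise for $B$. The pairs of $A$ that meet $A\setminus B$ contribute at most $2rZ$ to this sum. All other pairs of $A$ also lie in $B$. $\square$

A *frame* created at time $t_0$ is *alive* for $t_0\le t\le t_0+3T$. To create it, find a ball $\{v:d_{t_0}(c,v)\le R\}$ of rank at least $k/2$, with $c\in V$ and $R$ minimum. Set $z_{t_0}=d_{t_0}(c,\cdot)$. At step $t$, change only the value at $v_t$, to
$$z_t(v_t)=\min_{u\ne v_t}\big(z_{t-1}(u)+d_t(u,v_t)\big).$$
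By the triangle inequality, $z_t$ is a radius function for $d_t$. Let $Z_t$ be the maximum of $z_t(B)$ over all bases. In this subsection, $t$ is any time at which the frame is alive, and "untouched" means untouched since $t_0$.

**Lemma 5.** $kZ_t\le33\,\mathrm{OPT}_t$.

*Proof.* At most $3T\le k/100$ items have been touched. Take any basis. By the minimality of $R$, each of its untouched items is at distance at least $R$ from at least $0.49k$ of its untouched items. Hence $\mathrm{OPT}_t\ge k^2R/5$.

Let $A$ consist of the $\lceil k/5\rceil$ items with largest $z_t$ in a basis attaining $Z_t$. The untouched part of the ball has rank at least $0.49k$. So $A$ can be extended to an independent set by $\lceil k/5\rceil$ further items with $z_t\le R$. The distances between $A$ and these items give
$$\mathrm{OPT}_t\ge\frac k5\cdot\frac{Z_t}5-\frac{k^2R}{16}.$$
Combining the two inequalities proves the lemma. $\square$

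Let $\theta$ be twice the $s$-th largest value of $z_{t_0}$ on a maximum-$z_{t_0}$ basis. The set $\{z_{t_0}>\theta/2\}$ has rank less than $s$, so $\{z_t>\theta/2\}$ has rank at most $2s$. Also, at least $s-3T\ge s/2$ independent items have $z_t\ge\theta/2$. Therefore

$$\theta\le4Z_t/s,\qquad sZ_t+Tk\theta=O(\epsilon)\,\mathrm{OPT}_t.\tag{4}$$

Define the truncated metric and the excess radius by
$$q=\min\{d_{t_0},\theta\},\qquad b_t=(z_t-\theta)_+ .$$
Let $Q^*$ and $E_t$ be the maxima of $div_q(B)$ and $b_t(B)$ over all bases.

**Lemma 6.** For all bases $A,B$,
$$\langle A,B\rangle_{d_t}\approx\langle A,B\rangle_q+\frac k2\big(b_t(A)+b_t(B)\big).$$
In particular, $Q^*+kE_t\gtrsim\mathrm{OPT}_t\gtrsim Q^*$.

*Proof.* Write $d_t=\min\{d_t,\theta\}+(d_t-\theta)_+$. The first term differs from $q$ only on pairs with a touched item, which causes an error of $O(Tk\theta)$.

For the second term, suppose $z_t(u)\ge z_t(v)$. Then
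$$\big|(d_t(u,v)-\theta)_+-b_t(u)-b_t(v)\big|\le|d_t(u,v)-z_t(u)|+b_t(v)\le2z_t(v).$$
The left side is zero unless $z_t(u)>\theta/2$, and each basis has at most $2s$ such items. So the error is $O(sZ_t)$. Now apply Eq. (4). $\square$

Let $val_t(B)$ be the largest value of $div_t$ among the bases within $2s$ of $B$. The function $y=\min\{z_{t_0},\theta\}$ is a radius function for $q$. Let $B^+$ maximize $y$ among the bases within $2s$ of $B$. Note that $B^+$ is determined at time $t_0$.

**Lemma 7.** For every basis $B$,
$$div_q(B^+)+kE_t\ \gtrsim\ val_t(B)\ \gtrsim\ div_q(B)+kE_t .$$

*Proof.* Let $A$ attain $val_t(B)$. Then $y(B^+)\ge y(A)$, and these two bases are within $4s$. Every basis has $y$-weight at most $Z_t+3T\theta=O(Z_t)$. Lemma 4, applied to $q$ and $y$, gives $div_q(B^+)\gtrsim div_q(A)$. Lemma 6 then gives the first inequality.

For the second, let $A$ be a maximum-$z_t$ basis inside $B\cup\{z_t>\theta\}$. It is within $2s$ of $B$. For every $x$, it has at least as many items with $z_t>x$ as $B$ has. For $x\ge\theta$, it has as many such items as any basis can have. Integrating over $x$ gives
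$$z_t(A)\ge z_t(B)-b_t(B)+E_t.$$
Lemmas 4, 5 and 6 now yield
$$div_t(A)\gtrsim div_t(B)+k\big(E_t-b_t(B)\big)\approx div_q(B)+kE_t.\qquad\square$$

### 4.2 Following a Guide

The next lemma uses the multiplier method for bases with a color constraint, as studied by Gabow and Tarjan [10].

**Lemma 8.** Let $a$ be weights on $V$, let $P\subseteq V$ always contain a basis, and let $r\ge0$ be an integer. One can maintain in polynomial time a basis $X$ that maximizes $a$ subject to $|X\setminus P|\le r$. When one item changes its weight or its membership in $P$, at most two swaps are needed.

*Proof.* Maintain a multiplier $\nu\ge0$ such that $X$ maximizes $a+\nu\mathbf 1_P$ over all bases, and $|X\setminus P|\le r$ with equality if $\nu>0$. These conditions imply the required optimality.

After a change, at most one swap, involving the changed item, restores maximality for the same $\nu$. The count $|X\setminus P|$ has now moved by at most one.

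If the count is $r+1$, increase $\nu$ as far as $X$ stays maximal. This stops because $P$ contains a basis. At that point, a swap of zero gain lowers the count, and we perform it.

If the count is $r-1$ and $\nu>0$, decrease $\nu$ until it reaches zero or a swap of zero gain raises the count. In the latter case, perform that swap.

To initialize, start from $a=0$, $\nu=0$ and $X\subseteq P$, and set the weights one at a time. $\square$

*Phase $j$* consists of the steps $jT+1,\dots,(j+1)T$. Frame $j$ is created at time $jT$.

**Lemma 9.** Given guide bases $B_t$ online, one can maintain in polynomial time bases $X_t$ within $4s$ of $B_t$ such that
$$div_t(X_t)\gtrsim div_t(A)\quad\text{for every basis }A\text{ within }4s\text{ of }B_t .$$
If the guide makes $m$ swaps in a step, then $X_t$ makes $O(m+\epsilon^{-2})$ swaps in that step.

*Proof.* For each alive frame, maintain a maximum-$z_t$ basis $G$. Also maintain an array of $2k$ entries $(v,z_t(v))$, one for each item of $G$ and one for each item of $B_t$.

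The positions in the array of frame $j$ are switched on at an even pace during phase $j$. They stay on during phase $j+1$, and are switched off at an even pace during phase $j+2$. Frame 0 is on from the start.

Let $a(v)$ be the largest value in a switched-on entry for $v$, or zero if there is none. Apply Lemma 8 with $P=B_t$ and $r=4s$. To process a swap of the guide, add the new item to $P$ before removing the old one. A step changes $O(m+k/T)$ entries, which proves the bound on swaps.

At any time, some frame is fully on. Let $z$ be its current radius function, and let $G$ be its basis. For the radius function $z'$ of another alive frame, we have $z'(v)\le z(v)+z(u)+z'(u)$ for all $u$. Average over $u$ in a basis and use Lemma 5. With $\delta=66\,\mathrm{OPT}_t/k^2$, we obtain
$$a\le z+\delta\ \text{ on }V,\qquad a\ge z\ \text{ on }G\cup B_t .$$

Among the bases within $r$ of $B_t$, some maximizer $X^\circ$ of $z$ lies inside $G\cup B_t$. To see this, take the basis and the multiplier given by Lemma 8 in the matroid restricted to $G\cup B_t$. Every other item is spanned by items of $G$ of no smaller weight. So the same multiplier certifies optimality in the whole matroid.

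Since $a(X_t)\ge a(X^\circ)$, and these bases are within $2r$, we get
$$z(X_t)\ge z(X^\circ)-2r\delta\ge z(A)-2r\delta.$$
Lemmas 4 and 5 finish the proof. $\square$

### 4.3 Moving the Guide

For part (c), we need a path between two good bases whose value does not fall too far.

**Lemma 10.** Let $k\ge\epsilon^{-5}$, and let $A,Y$ be bases with $div_q(A),div_q(Y)\ge Q$. There are bases $A=H_0,H_1,\dots,H_k=Y$, with consecutive ones within 1, such that
$$div_q(H_i)\ge\Big(\frac34+\Big(\frac ik-\frac12\Big)^2\Big)Q-O(\epsilon^2k^2\theta).$$

*Proof.* We may assume $\theta>0$. Keep $H_i$ as a disjoint union of sets $A_i\subseteq A$ and $Y_i\subseteq Y$, with $|Y_i|=i$. Apply Lemma 2(1) to $H_i$ and $Y$, and extend the map by the identity on $A_i\cap Y$. This gives a bijection $\phi:A_i\to Y\setminus Y_i$. Choose $u\in A_i$ uniformly at random, delete it from $A_i$, and add $\phi(u)$ to $Y_i$.

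Each of $A_i$ and $Y_i$ is then a uniformly random subset of its size. With $p=i/k$, their expected diversities are at least $(1-p)^2Q-k\theta$ and $p^2Q-k\theta$.

Exposing one item of such a subset changes the conditional expectation by at most $k\theta$. By Azuma's inequality, a shortfall of $\epsilon^2k^2\theta$ has probability at most $e^{-\epsilon^4k/2}<1/(2k+2)$. Fix an outcome in which no such shortfall occurs.

For $p\ge1/2$, Eq. (2) shows that the distances between $A_i$ and $Y_i$ sum to at least $\frac{1-p}{p}\,div_q(Y_i)$. Hence
$$div_q(H_i)\ge div_q(A_i)+\frac{div_q(Y_i)}p\ge\big((1-p)^2+p\big)Q-O(\epsilon^2k^2\theta).$$
The coefficient equals $3/4+(p-1/2)^2$. The case $p<1/2$ is symmetric. $\square$

**Proof of Theorem 2.** Let $\alpha=1/2$ in (a), and $\alpha=1$ otherwise. In frame $j$, we compute a target basis $Y_j$ with $div_q(Y_j)\gtrsim\alpha Q^*$ at all times when the frame is alive. By Lemmas 6 and 7, this implies

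$$val_t(Y_j)\gtrsim\alpha\,\mathrm{OPT}_t\qquad\text{for }jT\le t\le(j+3)T.\tag{5}$$

The guide stays at $Y_0$ during phase 0, and moves from $Y_{j-1}$ to $Y_j$ during phase $j$. The output is given by Lemma 9.

In (a), (b) and (c), the guide first walks in at most $2s$ swaps to $A=Y_{j-1}^+$, which is computed in frame $j$ by Lemma 8. During this walk, Eq. (5) provides a basis of value $\gtrsim\alpha\,\mathrm{OPT}_t$ within $4s$ of the guide. By Lemma 7, throughout the phase,

$$div_q(A)+kE_t\gtrsim\alpha\,\mathrm{OPT}_t.\tag{6}$$

*(a) and (b).* Starting from $A$, make $\lceil k\ln(1/\epsilon)\rceil$ best improving swaps for $div_q$, stopping early at a local optimum. The result is $Y_j$. For $j=0$, start from any basis.

Let $B$ be the current basis, let $O$ attain $Q^*$, and take $\phi$ from Lemma 2(1). Then
$$\sum_{u\in B\setminus O}\big(div_q(B-u+\phi(u))-div_q(B)\big)\ge2\langle B,O\rangle_q-2\,div_q(B)-k\theta .$$
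In (a), Eq. (2) gives $2\langle B,O\rangle_q\ge Q^*$. In (b), apply Eq. (3) to $d_t$ and use Lemma 6. The terms in $b_t$ cancel, leaving $2\langle B,O\rangle_q\gtrsim div_q(B)+Q^*$.

In both cases, each swap multiplies the shortfall $\alpha Q^*-div_q(B)-O(\epsilon)\mathrm{OPT}_t$ by at most $1-1/k$, as long as it is positive. Thus $Y_j$ is a valid target.

The guide follows these swaps at an even pace, making $O(\epsilon^{-2}\log(1/\epsilon))$ swaps per step. Since $div_q$ never decreases along them, Eq. (6) and Lemma 7 give $val_t(B_t)\gtrsim\alpha\,\mathrm{OPT}_t$.

*(c).* Let $Y_j$ attain $Q^*$. The guide follows the path of Lemma 10 from $A$ to $Y_j$, with $Q=div_q(A)$. By Eqs. (4) and (6) and Lemma 7,
$$val_t(H_i)\gtrsim\Big(\frac34+\Big(\frac ik-\frac12\Big)^2\Big)\mathrm{OPT}_t .$$
If $C<8s+2$, this is already the claimed ratio, up to $O(\epsilon)$.

Otherwise, put $J=C-8s$. Reserve one step in which the guide jumps from index $\lceil(k-J)/2\rceil$ to index $\lfloor(k+J)/2\rfloor$. The output is always within $4s$ of the guide, so it makes at most $J+8s=C$ swaps in that step. Every visited index satisfies $|i/k-1/2|\ge C/(2k)-O(\epsilon)$. All other steps need $O(\epsilon^{-2})$ swaps.

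*(d).* Let $Y_j$ attain $Q^*$. Choose uniformly one of $\lfloor1/\epsilon\rfloor$ disjoint blocks of $\lfloor\epsilon T\rfloor$ steps in the phase. Move the guide from $Y_{j-1}$ to $Y_j$ inside that block, using $O(\epsilon^{-3})$ swaps per step. At any fixed time, the guide equals $Y_{j-1}$ or $Y_j$ with probability $1-O(\epsilon)$, and then Eq. (5) applies. $\square$

## 5 The Exact Ratio with a Matroid Constraint

Theorem 2(a) loses $\epsilon$ during each phase. Under the planted clique assumption, this loss cannot be offset by starting from a better constant. We avoid it by charging every error to the amount by which the instance differs from the tight case of Lemma 1.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. For the problem in Definition 1 with any matroid, a deterministic polynomial-time algorithm maintains the ratio $1/2$ and makes at most $C_0t$ swaps in the first $t$ steps, for every $t$.

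Fix a sufficiently small absolute constant $\eta>0$, and put $L=\lceil\eta^{-3}\rceil+1$. With $s$ and $T$ as in Section 4, define the scales
$$s_i=\lceil10/\eta\rceil^{L-i}s,\qquad 1\le i\le L.$$
Then fix $\epsilon>0$ so small that

$$s_1^2+Tk\le\eta ks.\tag{7}$$

In particular, $s_1\le\eta k$. Implied constants below do not depend on $\eta$ or $\epsilon$. We assume that $k$ exceeds a constant depending on both, since otherwise we can enumerate.

### 5.1 The Algorithm

The solution is rebuilt every $T$ steps. We describe one period, starting at time $t_0$. A *paired basis* is a basis divided into $h$ pairs and, for odd $k$, one single item.

**Reference pairs.** Create a frame, with threshold $\theta$, and take any paired basis. Repeatedly replace two pairs by two pairs, possibly reusing items, if the result is a paired basis and its total length under $\min\{d_{t_0},5\theta\}$ is larger by more than $\theta/k^2$. This stops after $O(k^3)$ replacements.

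Let $f_1,\dots,f_h$ be the resulting pairs, in nondecreasing order of $d_{t_0}$-length. Write their lengths as $\mu+\Delta_i$, where $\Delta_{\lceil h/2\rceil}=0$. Put $\sigma=-\Delta_{s_1}\ge0$. A reference pair is *clean* while neither of its items has been touched.

**Scores.** At time $t_0$, and whenever $v$ is touched, compute two numbers from the current metric.

- $e(v)$ is the sum of the $\lceil0.95h\rceil$ smallest values of $(d(v,f_i)-\mu)_+$ over clean pairs $f_i$, divided by $1.6h$.
- $\ell(v)$ is the largest $\ell$ such that $\{u:d(v,u)\ge\ell\}$ has rank at least $0.9k$.

**Lemma 11.** At every time $t$ of the period, the following hold.

1. $d_t(u,v)-\mu\le e(u)+e(v)$ for all $u,v$.
2. If $I$ indexes at least $0.95h$ clean pairs, then for every $v$,
$$\sum_{i\in I}\big(d_t(v,f_i)-\mu\big)\ge1.6h\,e(v)-\sum_{i\in I}|\Delta_i|.$$
3. The set $\{u:d_t(v,u)\ge\ell(v)\}$ has rank at least $0.9k-T$. Every basis contains at least $k/12$ items $u\ne v$ with $d_t(v,u)\le\ell(v)$.

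*Proof.* The distances from $v$ to a clean pair have not changed since $e(v)$ was computed. The sums defining $e(u)$ and $e(v)$ share at least $0.9h-T\ge0.8h$ pairs that are still clean. For each of them, $2d_t(u,v)\le d_t(u,f_i)+d_t(v,f_i)$. Summing proves (1).

Part (2) follows from the definition of $e(v)$ and the inequality $d_t(v,f_i)-\mu\ge\Delta_i$. Part (3) follows from the maximality of $\ell(v)$, since at most $T$ items are touched. $\square$

**Threshold.** For $\omega\ge0$, define
$$W=2\omega+2\sigma,\qquad \beta(v)=(e(v)-\omega)_+,\qquad p(v)=(\mu-\ell(v)-W)_+,\qquad a(v)=\beta(v)-\frac{p(v)}{25}.$$
Call $v$ *high* if $e(v)-\omega\ge p(v)/25$. High items have $a\ge0$, and other items have $a\le0$. Moreover, $a(v)>0$ exactly when this inequality is strict.

At time $t_0$, let $\omega_i$ be the least $\omega\ge0$ for which $\{a>0\}$ has rank less than $s_i$. It can be computed greedily, because $e(v)-\omega-p(v)/25$ is strictly decreasing in $\omega$. If $\omega_i>0$, continuity shows that the items that are high at $\omega_i$ have rank at least $s_i$.

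Choose an index $j$ such that at most $\eta s_j$ reference pairs have $\Delta>\eta\omega_j$. If there is none, choose $j$ minimizing $s_j\omega_j$. Use $\omega=\omega_j$ for the whole period.

Let $G_t$ be the greedy basis for $a$, breaking ties first in favor of high items and then by a fixed order. Let $S_t$ consist of its first $2s_j$ high items, or all of them if there are fewer. Both sets change by $O(1)$ items per step. The set $S_t$ contains every item of $G_t$ with $a>0$. If $\omega>0$, then $|S_t|\ge s_j-T\ge s_j/2$.

**Repair.** The output $X_t$ is a paired basis containing $S_t$. Each of its pairs is of one of two kinds.

- An *intact* pair is a clean reference pair $f_i$ with $i>s_1$ that has never been broken and avoids $S_t$.
- An *owned* pair contains an *owner* $v\in G_t$ and has length at least $\ell(v)$.

We establish this invariant at time $t_0$, starting from the reference pairs, and restore it after each step as follows.

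1. Break every pair that violates the invariant.
2. Insert each missing item of $S_t$. Delete an item outside $S_t$ from the resulting circuit, and break its pair if it has one.
3. Delete all unpaired items outside $S_t$, and complete the set to a basis from $G_t$. All unpaired items now lie in $G_t$.
4. While there are two unpaired items $v,v'$, replace an intact pair $f_i$ with $\Delta_i\le0$ by items $u,u'$ such that the result is a basis, $d_t(v,u)\ge\ell(v)$ and $d_t(v',u')\ge\ell(v')$. Form the owned pairs $\{v,u\}$ and $\{v',u'\}$.

The first repair breaks $O(s_1)$ pairs. Each later repair breaks $O(1)$ pairs and makes $O(1)$ swaps. So $O(s_1)$ reference pairs are broken during the period. At most $2s_j+O(T)\le3s_j$ of them have $\Delta_i>0$.

It remains to check that the replacement in step 4 exists. Let $X$ be the current basis, and let $U,U'$ be the sets of items that are far enough from $v,v'$, respectively. By Lemma 11(3), each of these sets spans the matroid after adding at most $0.1k+T$ items of $X$.

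There are at least $k/4-O(s_1)>0.2k+2T$ intact pairs with $\Delta_i\le0$. So one of them, say $f_i$, avoids all the added items. Both $U$ and $U'$ then span the rank-two contraction by $X\setminus f_i$. Choose $u\in U$ and $u'\in U'$ that form a basis of this contraction.

### 5.2 The Analysis

Fix a time $t$. Let $I$ index the intact pairs, and let $N$ be the set of the other items of $X_t$. Let $a^+$ and $a^-$ be the sums of the positive and negative parts of $a$ on $G_t$. Thus $a(G_t)=a^+-a^-$ and $a^+\le\beta(N)$. Define
$$D=\sum_{i\in I}|\Delta_i|,\qquad K=\sum_{i\notin I}\min\{(\Delta_i)_+,4\omega\},\qquad \Gamma=D+\beta(N)+a^-+s_j\omega+s_1\sigma .$$
The quantity $\Gamma$ is the slack that pays for all errors. By Eq. (7),

$$s_1\big(D+\beta(N)+a^-\big)+(s_1^2+Tk)(\omega+\sigma)\le\eta k\Gamma.\tag{8}$$

**Lemma 12.**
$$div_t(X_t)\ge h(k-h)\mu+h\Big(\sum_{i\in I}\Delta_i+\frac D3+1.6\,\beta(N)+0.8\,s_j\omega\Big)-O(\eta k)\Gamma .$$

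*Proof.* Put $n=|N|=O(s_1)$. Each half of the sorted list of reference pairs has at least $h/3$ intact pairs. So the sum of $|\Delta_i-\Delta_{i'}|$ over all $i<i'$ in $I$ is at least $hD/3$. By Lemma 1, the distances among the items of intact pairs sum to at least
$$|I|^2\mu+|I|\sum_{i\in I}\Delta_i+hD/3.$$

By Lemma 11(2), the distances between $N$ and these items sum to at least
$$n|I|\mu+1.6h\,e(N)-nD .$$
Since $S_t\subseteq N$, we have $e(N)\ge\beta(N)+s_j\omega/2$.

A pair with owner $v$ has length at least $\mu-W-p(v)$. Owners lie in $G_t$ and $p=25(\beta-a)$, so their $p$-values sum to at most $25(\beta(N)+a^-)$. By Lemma 1,
$$div_t(N)\ge\lceil n/2\rceil\lfloor n/2\rfloor\mu-n^2W-25n\big(\beta(N)+a^-\big).$$

The three coefficients of $\mu$ add up to $h(k-h)$. Use $|I|=h-O(s_1)$ and Eq. (8) to finish. $\square$

**Lemma 13.**
$$\kappa\,\mathrm{OPT}_t\le h(k-h)\mu+h\Big(\sum_{i\in I}\Delta_i+K-s_1\sigma+a^+-a^-\Big)+O(\eta k)\Gamma+O(\theta).$$

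*Proof.* Let $O$ be an optimal basis. Let $c_t(u,v)$ be $d_t(u,v)-\mu$ clipped to the interval $[-W,2\omega]$. By Lemma 11(1),
$$d_t(u,v)-\mu\le\beta(u)+\beta(v)+c_t(u,v)-(\mu-d_t(u,v)-W)_+ .$$
By Lemma 11(3), the subtracted terms sum to at least $(k/24)\,p(O)$ over the pairs of $O$. Replacing $c_t$ by $c=c_{t_0}$ affects at most $Tk$ of these pairs. Since $a(O)\le a(G_t)$,

$$\mathrm{OPT}_t\le\binom k2\mu+(k-1)(a^+-a^-)+\sum_{\{u,v\}\subseteq O}c(u,v)+O(Tk)(\omega+\sigma).\tag{9}$$

We bound the sum using the local optimality of the reference pairs. If $k$ is odd, contract the single item of the reference basis, and drop one item of $O$ so that the rest is a basis of the contraction. Put $F=f_1\cup\dots\cup f_h$.

Lemma 2(2) partitions $O$ into two-element sets $P_i$ such that each $(F\setminus f_i)\cup P_i$ is a basis. Apply the lemma again after contracting $P_i$. It partitions $O\setminus P_i$ into two-element sets $P_{im}$, for $m\ne i$, such that
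$$(F\setminus(f_i\cup f_m))\cup P_i\cup P_{im}$$
is a basis.

The four pairs between $P_i$ and $P_{im}$ form two matchings, and each matching is an admissible replacement for $f_i,f_m$. Over all ordered pairs $(i,m)$, every pair of $O$ other than the sets $P_i$ occurs exactly twice.

Put $c_i=\Delta_i$ for $i\in I$. For $i\notin I$, let $c_i$ be $\Delta_i$ clipped to $[-\sigma,4\omega]$. All $c_i$ are at least $-\sigma$. Let $c',c''$ be the $c$-values of the two pairs in one matching for $(i,m)$. There are three cases.

- If $c'$ or $c''$ was clipped from below, then $c'+c''\le-W+2\omega=-2\sigma\le c_i+c_m$.
- Otherwise, if $c_i\ge\Delta_i$ and $c_m\ge\Delta_m$, local optimality gives $c'+c''\le c_i+c_m+\theta/k^2$.
- Otherwise, say $c_i<\Delta_i$. Then $i\notin I$ and $c'+c''\le4\omega=c_i\le c_i+c_m+(-c_m)_+$.

The second case uses $\mu+2\omega\le5\theta$, which we now check. Fewer than $s$ reference pairs contain an item with $z_{t_0}>\theta/2$. Hence $\mu\le\theta$, and at time $t_0$ we have $e(v)\le2\theta$ whenever $z_{t_0}(v)\le\theta/2$. It follows that $\omega\le2\theta$.

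The extra terms in the third case total $O(s_1)(D+s_1\sigma)$. The sets $P_i$ and the dropped item contribute $O(k\omega)$. By Eq. (8), the sum in Eq. (9) is therefore at most
$$2(h-1)\sum_ic_i+O(\eta k)\Gamma+O(\theta).$$

The $s_1$ shortest reference pairs are broken and have $c_i=-\sigma$. So
$$\sum_ic_i\le\sum_{i\in I}\Delta_i+K-s_1\sigma,\qquad \sum_i|c_i|\le D+O(s_1)(\omega+\sigma).$$
Finally, multiply Eq. (9) by $\kappa$. Both $\kappa(k-1)$ and $2\kappa(h-1)$ equal $h+O(1)$, and Eq. (8) absorbs the differences. $\square$

**Lemma 14.** $K=O(\eta)\Gamma$.

*Proof.* At most $3s_j$ pairs contribute to $K$. If at most $\eta s_j$ reference pairs have $\Delta>\eta\omega$, then $K\le7\eta s_j\omega$, as required.

Otherwise, $j$ minimizes $s_j\omega_j$, and for every $i$, more than $\eta s_i$ reference pairs have $\Delta>\eta\omega_i$. We use the following observation, which is seen by sorting. If a list of nonnegative numbers has at least $m_i$ entries of value at least $x_i$ for each $i$, and $m_{i+1}\le m_i/2$, then its sum is at least $\frac12\sum_im_ix_i$.

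For $i<j$, at least $\eta s_i-3s_j\ge\eta s_i/2$ intact pairs have $\Delta>\eta\omega_i$. Hence
$$D\ge\frac{\eta^2}4\sum_{i<j}s_i\omega_i .$$

For $i>j$ with $\omega_i>0$, at least $s_i/2$ independent untouched items are high at $\omega_i$. Changing the threshold from $\omega_i$ to $\omega$ increases $p$ by at most $2\omega_i$. So these items satisfy $a+\omega\ge0.9\,\omega_i$, and so do at least $s_i/2$ of the first $s_j$ items of $G_t$. Hence
$$a^++s_j\omega\ge0.2\sum_{i>j}s_i\omega_i .$$

Together, these give $\Gamma\ge\frac{\eta^2}4(L-1)s_j\omega\ge s_j\omega/(4\eta)$. Since $K\le12s_j\omega$, the lemma follows. $\square$

**Proof of Theorem 3.** By Lemmas 12, 13 and 14, and since $a^+\le\beta(N)$,
$$div_t(X_t)-\kappa\,\mathrm{OPT}_t\ge h(\Gamma/3-K)-O(\eta k)\Gamma-O(\theta)\ge-O(\theta)$$
when $\eta$ is small enough. Lemma 5 and Eq. (4) give $\theta=O(\mathrm{OPT}_t/(\epsilon k^2))$. As $\kappa\ge1/2+1/(2k)$, we obtain $div_t(X_t)\ge\mathrm{OPT}_t/2$ for large $k$.

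Each period makes $O(T)$ swaps in repairs and at most $k\le4T/\epsilon^2$ swaps in the next rebuild. This is a constant per step. $\square$

## 6 Lower Bounds

We first show that Theorem 2(c) is optimal up to $\epsilon$, even for the simplest changes.

**Theorem 4.** For $C\le k$, no deterministic algorithm with at most $C$ swaps per step maintains a ratio above $3/4+C^2/(4k^2)$. This holds for a cardinality constraint and zero weights, when each step changes one distance, and even if the algorithm knows all changes in advance.

*Proof.* Let $V=A\cup B$ with $|A|=|B|=k$. Initially, distances inside $A$ are 2 and all other distances are 1. Raise the distances inside $B$ to 2, one at a time. Then lower the distances inside $A$ to 1, one at a time. Every $d_t$ is a metric, and $\mathrm{OPT}_t=k(k-1)$ throughout.

A solution with $j$ items of $A$ has ratio at most
$$1-\frac{j(k-j)}{k^2}=\frac34+\frac{(j-k/2)^2}{k^2}.$$
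A better algorithm must therefore keep $|j-k/2|>C/2$ at all times.

At the start, a solution with $j\le k/2$ has ratio at most $5/8$, so the algorithm begins with $j>(k+C)/2$. By symmetry, it ends with $j<(k-C)/2$. Some step must then make more than $C$ swaps. $\square$

The *best-swap rule* performs, after each change, up to $C$ successive swaps, each with the largest positive gain in the objective. The next example shows why our algorithms do not follow the objective directly.

**Proposition 1.** For $k>2C$, there is an instance of Definition 1 with a partition matroid on which the best-swap rule starts from an optimum and reaches a ratio of at most $4C^2/(k-2C)$.

*Proof.* Let $\lambda=1$ and $m=2C$. There are $k$ groups $\{(i,0),(i,1)\}$, each with quota one. All items with $i>m$ lie at one point. For $i<m$ and $x\in\{0,1\}$, the distance between $(i,x)$ and $(i+1,x)$ is $2m+2(m-i)$. All remaining distances are $2m$. This is a metric.

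Item $(1,0)$ has weight $2m$, and all other weights are initially zero. Start from the optimal solution consisting of all items $(i,0)$.

For each $i>m$, make two changes. First toggle the weight of $(1,1)$ between $0$ and $4m$. Then give $(i,1)$ weight 1. Each toggle causes the groups $1,\dots,m$ to flip in order, with gain 2 each. These flips use all $2C$ available swaps, so no swap of gain 1 is made.

Finally, in $4C$ steps, move the items with $i\le m$ to the common point and set their weights to zero. In these steps, the rule collects at most $4C^2$ items of weight 1. The optimum is now $k-2C$. $\square$

## 7 Conclusion

For modular quality, two swaps per change maintain the ratio $1/2$ under a cardinality constraint, which proves the conjecture of Borodin *et al.* Under any matroid constraint, a number of swaps depending only on $\epsilon$ preserves the static polynomial-time ratios up to $\epsilon$. When running time is unrestricted, a constant swap budget limits deterministic algorithms to $3/4$ for large $k$, and this value can be approached.

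Three questions remain. First, Theorem 3 is amortized, and we do not know whether the exact ratio $1/2$, polynomial time and a worst-case constant number of swaps can be achieved together for all matroids. Second, we do not know whether one swap suffices in Theorem 1. Third, our proofs use the modularity of the quality function, so they do not cover the submodular quality or the arbitrary changes of objective allowed in [15].
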